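\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\PW}{\mathcal P}
\newcommand{\la}{\langle\lambda\rangle}

\title{\textbf{Optimal and Robust Forecasting from a Finite Record of Sequences with Seasonal Long Memory Increments Observed with Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

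\noindent\textbf{Abstract.}
We study mean square forecasting of linear functionals of a sequence with periodically stationary seasonal increments from $n$ noisy increments. Luz and Moklyachuk treated the infinite past under a minimality condition. We assume instead that the spectral density matrix of the observed increments satisfies scale-invariant H\"older (exponent above $1/2$) and integrability conditions around finitely many frequencies. Singularities need not be of power type, and zeros of any finite order are allowed. For a H\"older noise density that is zero or positive definite, and under a summability condition on the functional, the excess over the infinite-past error is $O(1/n)$, uniformly on a convex class of models. We identify its leading term as a sum of local extremal values and evaluate it for regularly varying densities. We also find the leading term of the excess of the minimax risk. This is done for finite-horizon functionals, $\varepsilon$-contaminated signal classes of trace or matrix type, a nominal density that is a H\"older positive definite matrix times a regularly varying scalar long memory factor from the above class, and a $C^2$-bounded set of noise densities.

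\medskip
\noindent\textbf{Keywords:} seasonal increments, long memory, finite predictor, regular variation, mean square error, contaminated spectral density, minimax spectral characteristic

\medskip
\noindent\textbf{AMS Subject Classification:} Primary: 60G10, 60G25, 60G35. Secondary: 62M20, 93E10

\section{Introduction}

Seasonal and long memory models are standard tools for economic, hydrological and climate data. A typical example is the fractional version
\[
(1-\mathsf B)^{D_0}(1-\mathsf B^{s_1})^{D_1}\cdots(1-\mathsf B^{s_l})^{D_l}\xi(m)=u(m)
\]
of the multiplicative model of Box and Jenkins \cite{BJ}, where $\mathsf B$ is the backward shift and $u$ is an ARMA sequence. When the covariances also vary periodically, one stacks a period into a vector, following Gladyshev \cite{Gl}. The differenced series then has a spectral density matrix with poles and zeros at the seasonal frequencies.

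In applications this density is known only approximately. Grenander \cite{Gr} formulated prediction as a game against the spectrum. Hosoya \cite{Ho} solved the one-step problem for contaminated spectra, and Vastola and Poor \cite{VP} and Franke \cite{Fr} developed the general theory. Luz and Moklyachuk \cite{LM} considered sequences with periodically stationary generalized multiple (GM) increments observed with noise. Their Theorem 3.1 gives the optimal forecast of a functional and its error $\Delta_\infty$ under a minimality condition, and their Section 4 gives equations for least favourable densities. These results use the infinite past and do not say how much is lost with a finite record.

For one-step prediction without noise and with a known density, this loss has been studied extensively. Ibragimov and Solev \cite{IS} showed that it has order $1/n$ for scalar power singularities. The relative loss $d^2/n$ was obtained by Hosking \cite{Hs} for fractional noise, by Inoue \cite{In} for FARIMA sequences and for regularly varying covariances with monotone MA and AR coefficients, and by Chigansky and Kleptsyna \cite{CK} for fractional Gaussian noise. Deift, Its and Krasovsky \cite{DIK} cover several scalar power singularities with a smooth background. Inoue, Kasahara and Pourahmadi \cite{IKP} treat vector FARIMA sequences with a common order, with remainder $O(n^{-2})$. Yang \cite{Ya} bounds the coefficient error of finite sections of causal filters.

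This article extends Theorem 3.1 of \cite{LM} and its robust counterpart to finite records. Let $\Delta_n$ be the least error attainable from $n$ increments.

For known densities we work in a convex class defined by scale-invariant H\"older and integrability conditions around a finite set $Z$ of frequencies, together with a H\"older condition on the noise and a summability condition on the functional. Neither minimality nor a parametric form of the singularities is assumed. Theorem \ref{main} shows that $n(\Delta_n-\Delta_\infty)$ is bounded on this class and identifies all its limit points, even when the model changes with $n$. If the density is regularly varying with memory parameter $d_\nu$ at each $\nu\in Z$, then
\begin{equation}\label{law}
\Delta_n=\Delta_\infty+\frac1n\sum_{\nu\in Z}d_\nu^2\sigma_\nu+o(1/n),
\end{equation}
where $\sigma_\nu$ is given explicitly by the infinite-past solution. For the seasonal fractional model we also obtain a formula that remains uniform as the signal-to-noise ratio tends to zero.

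Theorem \ref{robust} proves \eqref{law} for the \emph{minimax} risks over three of the four $\varepsilon$-contaminated signal classes of \cite{LM}, although these classes contain arbitrarily rough densities. There the horizon is finite, the nominal density is a H\"older positive definite matrix times a regularly varying scalar factor from our class with $0<d_\nu<1/2$, and the noise density ranges over a $C^2$-bounded set. We know of no earlier result of this kind for a minimax forecast.

The infinite-past formula in Theorem \ref{main}(a) is classical \cite{WM}. Rescaling polynomials to entire functions is an idea from the theory of universality limits; see Lubinsky \cite{Lu} and, for regularly varying measures, Eichinger, Luki\'c and Woracek \cite{ELW}. Lemma \ref{tangent} is a version of the continuity of spectral factorization, for which see Barclay \cite{Ba}. Lemma \ref{reg} uses Nirenberg's method of translations \cite{Ni}.

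The plan is the following. Section 2 introduces the sequences and the class of densities. Section 3 treats known densities, including the periodic and cointegrated cases. Section 4 treats minimax forecasts.

\section{Stochastic sequences with stationary GM increments and their spectral densities}

\subsection{Definitions and notation}

Let $\chi(z)=\prod_j(1-z^{\mu_js_j})^{k_j}$ be a finite, possibly empty, product with positive integer steps $\mu_j$, seasons $s_j$ and orders $k_j$. Let $\xi(m)$ be a $\mathbb C^T$-valued sequence whose GM increment $\chi(\mathsf B)\xi(m)$ is stationary, and let $\eta(m)$ be a stationary noise uncorrelated with it. Both stationary sequences have mean zero and spectral densities, denoted by $f$ and $g$. Fractional orders are included in $f$. The observed increments $X(m)=\chi(\mathsf B)(\xi+\eta)(m)$ have the density
\[
W=f+|\chi|^2g .
\]

We put $z=e^{-i\lambda}$, $z_\nu=e^{-i\nu}$, and regard functions on the circle as functions of $z$ or of $\lambda$. Integrals written without a differential, and the norm $\|\cdot\|_2$, refer to $d\lambda/2\pi$. The symbol $|\cdot|$ denotes the Euclidean or operator norm. The \emph{spectrum} of $x=\sum x_kz^k$ is $\{k:x_k\ne0\}$, and $[x]_{>j}=\sum_{k>j}x_kz^k$, with the same convention for other index sets. All densities are transposed, so that $\sum h_k^\top X(-k)$ has variance $\int h^*Wh$. Our $f$ includes the weight $|\chi|^2/|\beta^{(d)}|^2$ that is written separately in \cite{LM}.

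We use the following facts \cite{WM}. If $\log\det W\in L^1$, then $W=\Theta^*\Theta$, where $\Theta\in H^2$ is outer, that is, $\det\Theta$ is outer. This factor is unique up to a constant unitary matrix on the left. The products of $\Theta$ with vector polynomials are dense in $H^2$, and $\Theta^{-1}$ belongs to the Smirnov class. Uniqueness of outer factors also holds in a half-plane.

\subsection{A class of spectral densities with singularities}

Fix a finite nonempty set $Z\subset\mathbb R/2\pi\mathbb Z$ and put $\delta(\lambda)=\operatorname{dist}(\lambda,Z)$. Fix $\delta_0\in(0,1]$ such that the arcs $[\nu-\delta_0,\nu+\delta_0]$, $\nu\in Z$, are disjoint. Fix also $\gamma\in(1/2,1]$ and $\kappa\ge2$.

\begin{defn}
The class $\K$ consists of the densities $W$ that are positive definite off $Z$ and satisfy
\begin{gather}
c^{-1}W(\lambda)\le W(\lambda')\le c\,W(\lambda),\quad
c=1+\kappa\Big(\frac{|\lambda'-\lambda|}{\delta(\lambda)}\Big)^\gamma,
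\quad\text{if }0<|\lambda'-\lambda|\le\frac{\delta(\lambda)}2,\label{K1}\\
\int_{-|t|}^{|t|}W(\nu+u)\,du\le\kappa|t|\,W(\nu+t),\qquad \nu\in Z,\quad 0<|t|\le\delta_0 .\label{K2}
\end{gather}
\end{defn}

The class is a convex cone, so positive combinations and integrable mixtures of its members keep the same constants. For suitable $\kappa$ it contains $\prod_\nu|1-z/z_\nu|^{-2d_\nu}V$ whenever all $d_\nu<1/2$ and $V$ is positive definite and $C^\gamma$. It also allows powers of $\log(1/|t|)$ as extra factors near $Z$, and local forms $|t|^{-D^*}V|t|^{-D}$ with a matrix $D$ whose eigenvalues have real parts below $1/2$. The minimality condition of \cite{LM} reads $W^{-1}\in L^1$. It fails in the first example as soon as some $d_\nu\le-1/2$.

In Sections 2 and 3, constants $C$ depend only on the class, on $T$, on $\chi$ and on the functional. Let $n\ge4/\delta_0$, and let $I(\lambda)$ be the arc with centre $\lambda$ and radius $1/n$. Given $\lambda_0$ with $\delta(\lambda_0)\ge1/n$, we write
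\[
W_0=W(\lambda_0),\qquad \la=1+n|\lambda-\lambda_0|.
\]

\begin{lem}
There is an integer $\beta\ge1$ such that every $W\in\K$ satisfies
\begin{gather}
|W(\lambda)^{1/2}W(\lambda')^{-1/2}|\le C\Big(1+\frac{|\lambda-\lambda'|}{\delta(\lambda)}\Big)^\beta\Big(1+\frac{|\lambda-\lambda'|}{\delta(\lambda')}\Big)^\beta,\label{G1}\\
n\int_{I(\lambda)}|W^{1/2}W_0^{-1/2}|^2\le C\la^{4\beta}.\label{G2}
\end{gather}
In particular, $\log\det W\in L^1$.
\end{lem}

\begin{proof}
By \eqref{K1}, a step of length at most $\delta(\lambda)/2$ changes $W$ by a bounded factor in the order of Hermitian matrices. By \eqref{K1} and \eqref{K2}, so does the reflection $\nu+t\mapsto\nu-t$, $|t|\le\delta_0$. Move $\lambda$ and $\lambda'$ away from $Z$ by such steps until their distances from $Z$ are at least $\min(|\lambda-\lambda'|,\delta_0)$. A bounded number of further steps and reflections joins them. The total number of moves is at most a constant times one plus the logarithms of the two brackets in \eqref{G1}. This proves \eqref{G1}, and \eqref{G2} follows if $\delta(\lambda)\ge2/n$. Otherwise $I(\lambda)\subset[\nu-3/n,\nu+3/n]$, and we apply \eqref{K2} with $t=3/n$ and then \eqref{G1}.
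\end{proof}

\subsection{Tangent factors}

Let $n$ run through an infinite set of integers, and let $W_n\in\K$ have outer factors $\Theta_n$. For $\nu\in Z$ define
\[
C_{n,\nu}=W_n(\nu+1/n)^{1/2},\qquad
\theta_{n,\nu}(s)=\Theta_n(z_\nu e^{-s/n})C_{n,\nu}^{-1},\quad\re s>0 .
\]
At $s=i\omega$ we have $\theta_{n,\nu}^*\theta_{n,\nu}=w_{n,\nu}(\omega):=C_{n,\nu}^{-1}W_n(\nu+\omega/n)C_{n,\nu}^{-1}$.

\begin{lem}\label{tangent}
Along a subsequence, $\theta_{n,\nu}$ converges to an outer function $\theta_\nu$, locally uniformly in $\re s>0$ and in $L^2_{\rm loc}(i\mathbb R)$, and $w_{n,\nu}\to w_\nu=\theta_\nu^*\theta_\nu$ locally uniformly on $\mathbb R\setminus\{0\}$. The limit $w_\nu$ satisfies \eqref{K1} and \eqref{K2} on $\mathbb R$ with $Z=\{0\}$ and $\delta_0=\infty$.
\end{lem}

\begin{proof}
Omit the index $\nu$. By \eqref{K1}, \eqref{G1} and $w_n(1)=I$, a subsequence of $w_n$ converges to some $w$, locally uniformly off zero. For a unit vector $v$, condition \eqref{K2} shows that $U(t)=\int_{-t}^tv^*w_nv\,d\omega$ satisfies $2U\le\kappa tU'$ and $U(1)\le\kappa$. Thus $U(t)\le\kappa t^{2/\kappa}$ for $t\le1$. Together with \eqref{G2}, this gives $w_n\to w$ in $L^1$ with the weight $(1+\omega^2)^{-2\beta-1}$. Both conditions pass to the limit.

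The functions $(1+s)^{-2\beta-1}\theta_n$ are bounded in $H^2$ of the half-plane. Take a weak limit $(1+s)^{-2\beta-1}\theta$. Weak lower semicontinuity on measurable sets gives $\theta^*\theta\le w$ a.e. By \eqref{G1},
\[
|\log\det w_n(\omega)|\le C\log(2+|\omega|)+C\log^+\frac1{n\delta(\nu+\omega/n)} .
\]
Hence the Poisson integrals $\mathsf P[\log\det w_n]$ at $s=1$ converge to $\mathsf P[\log\det w]$. Since $\theta_n$ is outer,
\[
\log|\det\theta(1)|^2=\mathsf P[\log\det w]\ge\mathsf P[\log|\det\theta|^2]\ge\log|\det\theta(1)|^2 .
\]
Equality holds throughout, so $\theta$ is outer and $\theta^*\theta=w$. The Hilbert--Schmidt $H^2$ norms therefore converge, and the weak convergence is strong.
\end{proof}

We call $\theta_\nu$ a \emph{tangent factor}. Let $\PW$ be the space of Laplace transforms $F(s)=\langle u,e^{-s\,\cdot}\rangle$ of $\mathbb C^T$-valued distributions $u$ supported in $[0,1]$. For $v\in\mathbb C^T$ define
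\begin{equation}\label{model}
\E(\theta,v)=\inf_{F\in\PW}\frac1{2\pi}\int_{\mathbb R}|v-\theta(i\omega)F(i\omega)|^2\,d\omega .
\end{equation}

\section{Hilbert space projection method for a finite record}

\subsection{Forecasting of vector-valued sequences}

\textbf{Forecasting problem.} We estimate $A\xi=\sum_{k\ge0}a(k)^\top\xi(k)$. Write $1/\chi(z)=\sum_{k\ge0}c_kz^k$ and $b(k)=\sum_{m\ge k}c_{m-k}a(m)$. We assume that the series defining $b(k)$ converge and that
\begin{equation}\label{coef}
\sum_{k\ge0}\sqrt{k+1}\,|b(k)|<\infty .
\end{equation}
This holds for every finite horizon, and it implies $\sum|a(k)|<\infty$. By \cite[Lemma 3.1]{LM}, $A\xi$ differs from
\[
H=\sum_{k\ge0}b(k)^\top X(k)-\sum_{k\ge0}a(k)^\top\eta(k)
\]
by a known linear combination of the last $\deg\chi$ observations. As in \cite{LM}, the problem is therefore to estimate $H$ from past increments.

Put $A=\sum a(k)z^{-k}$ and $B=\sum b(k)z^{-k}$. The estimate $\sum_{k\ge1}h_k^\top X(-k)$ with spectral characteristic $h$ has the error
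\begin{equation}\label{risk}
\Delta(h;f,g)=\int e^*fe+\int(\chi e-A)^*g(\chi e-A),\qquad e=B-h .
\end{equation}
Let $\mathcal H_n$ be the space of vector polynomials with spectrum in $[1,n]$. The corresponding forecasts use the last $n+\deg\chi$ values of $\xi+\eta$. Let $\Delta_n$ be the minimum of \eqref{risk} over $\mathcal H_n$, and $\Delta_\infty$ its minimum over the closure of $\bigcup_n\mathcal H_n$ in $L^2(W)$.

Denote by $\M$ the convex set of pairs $(f,g)$ such that
\begin{equation}\label{Mclass}
W\in\K,\qquad\int\Tr W\le\kappa,\qquad\|g\|_{C^\gamma}|\chi|^2I\le\kappa W .
\end{equation}
The last condition holds if $g=0$. It also holds for large $\kappa$, independently of $f$, if $g$ is $C^\gamma$ and positive definite. The analysis of $\Delta_n$ has three stages.

\medskip
\emph{Stage (i): reduction to polynomial approximation.}
Suppose only that $\log\det W\in L^1$, and put $y=\bar\chi(\Theta^*)^{-1}gA$. Since $W\ge|\chi|^2g$, we have $|y|^2\le A^*gA$. Completing the square gives
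\[
\Delta(h;f,g)=\|\Theta B-y-\Theta h\|_2^2+\int(A^*gA-|y|^2).
\]
The functions $\Theta h$, $h\in\bigcup_n\mathcal H_n$, are dense in $zH^2$. Therefore
\begin{equation}\label{inf}
h_\infty=\Theta^{-1}[\Theta B-y]_{>0},\qquad
\Delta_\infty=\|[\Theta B-y]_{\le0}\|_2^2+\int(A^*gA-|y|^2),
\end{equation}
and $(\Delta_n-\Delta_\infty)^{1/2}=\operatorname{dist}(\Theta h_\infty,\Theta\mathcal H_n)$. The answer will be expressed through
\begin{equation}\label{rho}
\rho=\Theta(B-h_\infty)=[\Theta B]_{\le0}+[y]_{>0}.
\end{equation}

For a trigonometric vector polynomial $r$, the function $\Theta^{-1}r$ has a Laurent expansion at the origin. Call $q$ \emph{admissible} for $r$ if $q\in[\Theta^{-1}r]_{\le0}+\mathcal H_n$, and put
\[
E_n(\Theta,r)=\min\{\|r-\Theta q\|_2^2:\ q\text{ admissible for }r\}.
\]

\begin{lem}\label{trunc}
For $(f,g)\in\M$ there are trigonometric polynomials $\rho^N$ of degree at most $N$ such that $\|\rho^N\|_\infty\le C$ and, as $N\to\infty$,
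\[
\|\rho^N-\rho\|_\infty\to0,\qquad
(\Delta_n-\Delta_\infty)^{1/2}=E_n(\Theta,\rho^N)^{1/2}+o(N^{-1/2}),
\]
uniformly in $n$ and in $(f,g)$. In particular, the functions $\rho$ form a relatively compact set of continuous functions.
\end{lem}

\begin{proof}
If $g=0$, then $y=0$. Otherwise \eqref{Mclass} gives $\|g\|_{C^\gamma}\le C$ and $|\chi\Theta^{-1}|^2\le\kappa/\|g\|_{C^\gamma}$. Thus $\bar\chi(\Theta^*)^{-1}$ and $A$ are bounded and have nonpositive spectrum, so that
\[
\|[y]_{>j}\|_2\le C\|g\|_{C^\gamma}^{-1/2}\|[g]_{>j}\|_2\le Cj^{-\gamma}.
\]
The Cauchy--Schwarz inequality on dyadic blocks gives $\sum_{k>j}|y_k|\le Cj^{1/2-\gamma}$. Also $\|y\|_2\le C$ and $\|[\Theta z^{-k}]_{\le0}\|_\infty\le C\sqrt{k+1}$. Put
\[
B^N=[B]_{\ge-N},\qquad \rho^N=[\Theta B^N]_{\le0}+\sum_{k=1}^Ny_kz^k .
\]
The assertions in the uniform norm follow from \eqref{coef}. The function $u=\Theta B^N-\rho^N$ belongs to $zH^2$. Hence $[\Theta^{-1}\rho^N]_{\le0}=B^N$ and $E_n(\Theta,\rho^N)^{1/2}=\operatorname{dist}(u,\Theta\mathcal H_n)$. Finally,
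\[
\|u-\Theta h_\infty\|_2\le C\sum_{k>N}|b(k)|+CN^{-\gamma}=o(N^{-1/2}).\qedhere
\]
\end{proof}

\emph{Stage (ii): concentration of the error near $Z$.}
Fix $\varpi\in C_c^\infty(\mathbb R)$ with $0\le\varpi\le1$, $\varpi=1$ on $[-1,1/4]$ and $\varpi=0$ on $[1/2,\infty)$. Let $S_n$ multiply the $k$th Laurent coefficient by $\varpi(k/n)$. By Poisson summation, a multiplier $u(k/n)$ with a Schwartz function $u$ is convolution with a kernel bounded by $C_ln(1+n|\lambda|)^{-l}$ for every $l$.

Since $\Theta^{-1}$ need not be integrable, we use the scalar function
\[
m(z)=\prod_{\nu\in Z}\Big(\frac{1-z/z_\nu}{1-e^{-1/n}z/z_\nu}\Big)^\beta .
\]
On $|z|=1$ we have $|m|\le C\min(1,n\delta)^\beta$. On $|z|=e^{-1/n}$ we have $|m|\ge1/C$. On both circles $|1-m|\le C/(1+n\delta)$. By \eqref{G1},
\begin{equation}\label{mW}
|mW_0^{1/2}W^{-1/2}|\le C\la^{2\beta}\quad\text{on }|z|=1 .
\end{equation}

Suppose that $z^nx$ is in the Smirnov class and that $n\int_{I(\lambda)}|\Theta x|^2\le C$ for all $\lambda$. By \eqref{mW}, $mx\in z^{-n}H^2$. For $k\ge-n$ the multiplier $e^{-k/n}$ agrees with a Schwartz function of $k/n$. Applying it to $W_0^{1/2}mx$ and then dividing by $m$, we obtain
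\begin{equation}\label{interior}
|W_0^{1/2}x(e^{-1/n-i\lambda})|\le C\la^{2\beta}.
\end{equation}

\begin{lem}\label{taper}
Let $W\in\K$, let $r$ be a trigonometric polynomial of degree at most $n/4$, and let $e=\Theta^{-1}r$. Then $S_ne$ is admissible for $r$, and
\begin{equation}\label{tail}
n\int_{\{n\delta\ge t\}}|r-\Theta S_ne|^2\le C\|r\|_\infty^2(1+t)^{1-2\gamma},\qquad t\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Admissibility is clear. Let $\|r\|_\infty=1$ and $j=n\delta(\lambda_0)\ge2$. Estimate \eqref{interior} applies to $e$. The operator $S_n$ is the multiplier $\varpi(k/n)e^{k/n}$ applied to the values on $|z|=e^{-1/n}$. Since $|1-m|\le C\la/j$, it follows that
\begin{equation}\label{Se}
|W_0^{1/2}S_ne|\le C\la^{2\beta},\qquad
|W_0^{1/2}S_n((1-m)e)|\le C\la^{2\beta+1}/j .
\end{equation}
The first estimate, with $\lambda_0=\nu+2/n$, and \eqref{G2} bound the contribution of $\{n\delta\le2\}$ to \eqref{tail}.

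Let $\Pi$ be the multiplier $(1-\varpi(k/n))1_{k>0}$. It is a contraction on $L^2$, and summation by parts bounds its kernel away from zero by $C_ln(n|\lambda|)^{-l}$ for every $l\ge1$. We have
\begin{equation}\label{split}
e-S_ne=\Pi(me)+(1-m)e-S_n((1-m)e).
\end{equation}
Now $e=W^{-1}\Theta^*r$, and $\Pi(\Theta^*r)=0$ because $\Theta^*r$ has spectrum in $(-\infty,n/4]$. Hence $W_0^{1/2}\Pi(me)=\Pi u$, where
\[
u=W_0^{1/2}(mW^{-1}-W_0^{-1})\Theta^*r .
\]
For $|\lambda-\lambda_0|\le\delta(\lambda_0)/2$, condition \eqref{K1} gives $|u|\le C(\la/j)^\gamma$. If $I(\lambda)$ is not contained in this region, then $\la\ge j/2$, and we use \eqref{G2} and \eqref{mW}. In both cases
\[
\Big(n\int_{I(\lambda)}|u|^2\Big)^{1/2}\le C\la^{2\beta+1}j^{-\gamma}.
\]
Apply the $L^2$ bound of $\Pi$ to the part of $u$ within $2/n$ of $\lambda_0$, and the kernel bound to the rest. This gives $n\int_{I(\lambda_0)}|\Pi u|^2\le Cj^{-2\gamma}$.

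On $I(\lambda_0)$ we have $W\le CW_0$ and $|\Theta(1-m)e|\le C/j$. So \eqref{Se} and \eqref{split} yield $n\int_{I(\lambda_0)}|\Theta(e-S_ne)|^2\le Cj^{-2\gamma}$. Summing over a cover by such arcs with bounded overlap proves \eqref{tail}, since $2\gamma>1$.
\end{proof}

\emph{Stage (iii): passage to the limit.}
Let $W_n\in\K$ have tangent factors $\theta_\nu$, $\nu\in Z$, along a sequence of integers $n$. Let $r_n$ be trigonometric polynomials of degrees $N_n=o(n)$ that converge uniformly to $r$. Put $v_\nu=r(z_\nu)$ and $e_n=\Theta_n^{-1}r_n$. For $q_n$ admissible for $r_n$, write
\[
x_n=r_n-\Theta_nq_n,\qquad x_{n,\nu}(\omega)=x_n(\nu+\omega/n)1_{|\omega|\le n\delta_0}.
\]

\begin{lem}\label{limit}
\textup{(a)} If $\|x_n\|_2^2=O(1/n)$, then along a subsequence $x_{n,\nu}\to v_\nu-\theta_\nu F_\nu$ in $L^2_{\rm loc}$, with $F_\nu\in\PW$.

\textup{(b)} Let $F_\nu\in\PW$ satisfy $v_\nu-\theta_\nu F_\nu\in L^2$, and let $\epsilon_0>0$. There are vector functions $\psi_\nu\in C_c^\infty(0,1)$ and a subsequence with the following property. For
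\begin{equation}\label{comp}
q_n=S_ne_n+\sum_\nu t_{n,\nu},\qquad
t_{n,\nu}=C_{n,\nu}^{-1}\,\frac1n\sum_k\psi_\nu(k/n)(z/z_\nu)^k,
\end{equation}
we have $n\int_{\{\delta>\delta_0\}}|x_n|^2\to0$, and $x_{n,\nu}$ converges in $L^2(\mathbb R)$ to a function within $\epsilon_0$ of $v_\nu-\theta_\nu F_\nu$.

\textup{(c)} $nE_n(\Theta_n,r_n)\to\sum_\nu\E(\theta_\nu,v_\nu)<\infty$.
\end{lem}

\begin{proof}
(a) The function $F_n(s)=C_{n,\nu}q_n(z_\nu e^{-s/n})$ is the Laplace transform of a measure on $[-N_n/n,1]$. By \eqref{interior} with $\lambda_0=\nu+1/n$, we have $F_n(1+i\omega)=O((1+|\omega|)^{2\beta})$ uniformly in $n$. So these measures are bounded as distributions, and a subsequence converges to a distribution supported in $[0,1]$. Their Laplace transforms converge locally uniformly. Lemma \ref{tangent} gives the assertion.

(b) By (a) and \eqref{tail}, the rescaled errors of $S_ne_n$ converge along a subsequence in $L^2(\mathbb R)$ to $v_\nu-\theta_\nu F_\nu^0$, with $F_\nu^0\in\PW$. The set $\{\delta>\delta_0\}$ contributes $o(1/n)$ to the squared error.

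Let $\Psi_\nu$ be the Laplace transform of $\psi_\nu$. By Poisson summation, $C_{n,\nu}t_{n,\nu}(\nu+\omega/n)$ tends to $\Psi_\nu(i\omega)$ locally uniformly, and it is $O((1+|\omega|)^{-l})$ on $|\omega|\le\pi n$ for every $l$. By \eqref{G2}, the rescaled function $\Theta_nt_{n,\nu}$ converges to $\theta_\nu\Psi_\nu$ in $L^2(\mathbb R)$. Its norm outside the arc around $\nu$ is smaller than any power of $1/n$.

It remains to approximate $G=F_\nu-F_\nu^0\in\PW\cap L^2(w_\nu)$ by functions $\Psi_\nu$. For $2/3\le c<1$ we have $w_\nu(\omega/c)\le Cw_\nu(\omega)$. The functions $G(cs)$ therefore have uniformly small tails in $L^2(w_\nu)$, and they converge to $G$ there as $c\uparrow1$. The distribution that corresponds to $G(cs)$ is supported in $[0,c]$. Convolve it with a smooth probability density supported in $(0,\epsilon)$, where $\epsilon<1-c$. The result lies in $C_c^\infty(0,1)$, and its Laplace transform tends to $G(cs)$ in $L^2(w_\nu)$ as $\epsilon\to0$, by dominated convergence.

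(c) By \eqref{tail}, $E_n=O(1/n)$. Along any subsequence, (a) applied to the minimizers gives the lower bound and finiteness, and (b) gives the upper bound.
\end{proof}

We now combine the stages. Lemma \ref{trunc} with $N=\lfloor n/4\rfloor$ and \eqref{tail} with $t=0$ give $\Delta_n-\Delta_\infty\le C/n$ for large $n$. For the remaining $n$ we use $\|\Theta h_\infty\|_2\le C$. Next choose $N_n=o(n)$ with $N_n/n$ tending to zero so slowly that the remainder in Lemma \ref{trunc} is $o(n^{-1/2})$. By compactness, Lemma \ref{limit}(c) applies to $\rho^{N_n}$ along a further subsequence of any subsequence. This proves the first main result.

\begin{thm}\label{main}
Let the coefficients of $A\xi$ satisfy \eqref{coef}.

\textup{(a)} If $\log\det W\in L^1$, the optimal forecast from the infinite past and its error are given by \eqref{inf}.

\textup{(b)} There is a constant $C$ such that $0\le\Delta_n-\Delta_\infty\le C/n$ for all $n\ge1$ and all $(f,g)\in\M$.

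\textup{(c)} Let $(f_n,g_n)\in\M$ be any sequence, and let $\rho_n$ be given by \eqref{rho}. Every subsequence has a further subsequence along which the tangent factors $\theta_\nu$ and the limits $v_\nu=\lim\rho_n(z_\nu)$ exist. Along every such subsequence,
\[
n\big(\Delta_n(f_n,g_n)-\Delta_\infty(f_n,g_n)\big)\longrightarrow\sum_{\nu\in Z}\E(\theta_\nu,v_\nu).
\]
\end{thm}

\subsection{Forecasting of sequences with regularly varying and fractional spectra}

\begin{defn}
A density $W\in\K$ is \emph{regularly varying at $\nu$ with memory parameter $d$} if
\[
W(\nu+t)^{-1/2}W(\nu+xt)W(\nu+t)^{-1/2}\to|x|^{-2d}I\quad(t\downarrow0)
\]
for every real $x\ne0$. If $d=0$, it is \emph{slowly varying} at $\nu$.
\end{defn}

In this case every tangent factor is $Us^{-d}$ with $U$ unitary, and $d<1/2$. For the scalar density $|1-z|^{-2d}$, $d<1/2$, the one-step prediction variance from $n$ values is
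\[
\frac{\Gamma(n+1)\Gamma(n+1-2d)}{\Gamma(n+1-d)^2}=1+\frac{d^2}n+O(n^{-2}).
\]
This is the ratio of two consecutive pure Fisher--Hartwig determinants \cite{BW}. It equals $1+E_n((1-z)^{-d},1)$, so Lemma \ref{limit}(c) gives
\begin{equation}\label{d2}
\E(Us^{-d},v)=d^2|v|^2 .
\end{equation}

\begin{cor}\label{rv}
Let $(f,g)\in\M$ and assume \eqref{coef}.

\textup{(a)} If $W$ is regularly varying at each $\nu\in Z$ with parameter $d_\nu$, then \eqref{law} holds with $\sigma_\nu=|\rho(z_\nu)|^2$.

\textup{(b)} Conversely, suppose that $\Delta_n-\Delta_\infty=o(1/n)$ for a family of functionals whose vectors $\rho(z_\nu)$ span $\mathbb C^T$. Then $W$ is slowly varying at $\nu$.
\end{cor}

\begin{proof}
Part (a) follows from Theorem \ref{main} and \eqref{d2}. In (b), Lemmas \ref{trunc} and \ref{limit}(a) show that the columns of $\theta^{-1}$ belong to $\PW$ for every tangent factor $\theta$ at $\nu$. Replacing $n$ by $\lfloor n/j\rfloor$ shows that $\theta(js)$, times a constant invertible matrix on the right, is also a tangent factor. Hence the distribution that corresponds to $\theta^{-1}$ is supported in $[0,1/j]$ for every $j$, and $\theta^{-1}$ is a polynomial. By \eqref{K2}, $w(\omega)\ge I/(C|\omega|)$ for $|\omega|\ge1$, so this polynomial is constant. Thus every limit $w$ equals $w(1)=I$. The convergence is locally uniform, so we may pass from $t=1/n$ to all $t\downarrow0$.
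\end{proof}

\begin{rem}
The condition $\gamma>1/2$ cannot be weakened to $\gamma=1/2$. Take $T=1$, $\chi=1$, $g=0$, $A\xi=\xi(0)$ and $\Theta^{-1}=1+\frac14\sum_{j\ge1}2^{-j/2}z^{2^j}$. Then $W$ is positive and $C^{1/2}$, so all memory parameters vanish. Yet $\Delta_n-\Delta_\infty\ge C^{-1}\sum_{2^j>n}2^{-j}\ge1/(Cn)$.
\end{rem}

Consider now the seasonal fractional model with a signal of variable strength:
\begin{equation}\label{frac}
f=\varepsilon\varphi\tilde f,\qquad\varphi=\prod_{\nu\in Z}|1-z/z_\nu|^{-2D_\nu},\qquad0\le\varepsilon\le1 .
\end{equation}
Here $\tilde f$ and $g$ are fixed, positive definite and $C^\gamma$. The set $Z$ contains the frequencies of all zeros of $\chi$. Let $R_\nu\ge0$ be the order of the zero of $\chi$ at $z_\nu$, and assume $-R_\nu<D_\nu<1/2$. Since $\K$ is a cone, these pairs lie in one set $\M$. For $\tau\in[0,\infty]$ let $\vartheta_{\nu,\tau}$ be a scalar outer function in $\re s>0$ with
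\[
|\vartheta_{\nu,\tau}(i\omega)|^2=\frac{\tau|\omega|^{-2D_\nu}+|\omega|^{2R_\nu}}{1+\tau},
\]
and put $\mathcal N_\nu(\tau)=\E(\vartheta_{\nu,\tau},1)$. The matrix
\[
\Lambda_\nu=\lim_{t\to0}|t|^{2(R_\nu+D_\nu)}\big((|\chi|^2g)^{-1}\varphi\tilde f\big)(\nu+t)
\]
is diagonalizable with positive eigenvalues, so functions of it are defined.

\begin{cor}
In model \eqref{frac}, assume \eqref{coef} and put $Y_{n,\nu}=\Theta(z_\nu e^{-1/n})$. Then, uniformly in $0\le\varepsilon\le1$,
\[
\Delta_n-\Delta_\infty=\frac1n\sum_{\nu\in Z}\rho(z_\nu)^*\,Y_{n,\nu}\,
\mathcal N_\nu\big(\varepsilon n^{2(R_\nu+D_\nu)}\Lambda_\nu\big)\,Y_{n,\nu}^{-1}\,\rho(z_\nu)+o(1/n).
\]
The function $\mathcal N_\nu$ is continuous on $[0,\infty]$, with $\mathcal N_\nu(0)=R_\nu^2$ and $\mathcal N_\nu(\infty)=D_\nu^2$. If $R_\nu=1$ and $D_\nu=0$, then $\mathcal N_\nu(\tau)=2\sqrt\tau/(e^{2\sqrt\tau}-1)$.
\end{cor}

\begin{proof}
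Omit the index $\nu$. The endpoint values follow from \eqref{d2}. For the scalar densities $a_n|1-z|^{-2D}+a_n'|1-z|^{2R}$, Lemma \ref{limit}(c) gives $nE_n(\Theta_n,1)\to\mathcal N(\tau)$ whenever $n^{2(R+D)}a_n/a_n'\to\tau$. A diagonal argument shows that $\mathcal N$ is continuous.

Take any sequence $\varepsilon_n\in[0,1]$. Choose an invertible $S$ such that $|\chi|^2g\sim|t|^{2R}S^*S$ and $\varphi\tilde f\sim|t|^{-2D}S^*\diag(l_j)S$ at $\nu+t$. Then $\Lambda=S^{-1}\diag(l_j)S$. Put
\[
\tau_{n,j}=\varepsilon_nn^{2(R+D)}l_j,\qquad M_n=n^{-R}\diag(\sqrt{1+\tau_{n,j}})\,SC_n^{-1}.
\]
Along a subsequence $\tau_{n,j}\to\tau_j\in[0,\infty]$, the matrices $M_n$ tend to a unitary $M$, and the tangent factor is $\theta=U\diag(\vartheta_{\tau_j})M$ with $U$ unitary. Thus $\E(\theta,v)=v^*U\diag(\mathcal N(\tau_j))U^*v$. The matrix in the statement equals
\[
\theta_n(1)M_n^{-1}\diag(\mathcal N(\tau_{n,j}))M_n\theta_n(1)^{-1},
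\]
which tends to $U\diag(\mathcal N(\tau_j))U^*$. Theorem \ref{main}(c) now gives the uniform formula.

Finally, let $R=1$ and $D=0$. The square integrable functions $1-(s+\sqrt\tau)F$, $F\in\PW$, are exactly the Laplace transforms of those $u\in L^2(0,1)$ with $\int_0^1u(x)e^{\sqrt\tau x}dx=1$. The Cauchy--Schwarz inequality gives the stated minimum.
\end{proof}

\subsection{Forecasting of periodic and cointegrated sequences}

If a scalar sequence $\zeta(m)$ has periodically stationary GM increments with period $T$, then $(\zeta(mT+j))_{j=0}^{T-1}$ has stationary GM increments \cite[Section 2.2]{LM}. Stack the noise and the coefficients of the functional in the same way. Whenever the stacked model satisfies our assumptions, the results above describe the forecast from $n+\deg\chi$ complete periods.

Suppose next that an observed vector sequence $\zeta$ is cointegrated with $\xi$ in the sense of \cite{LM}: for a known $\alpha\ne0$, the sequence $\zeta-\alpha\xi$ is stationary and uncorrelated with $\xi$. Then $\alpha^{-1}\zeta=\xi+\eta$ with $\eta=\alpha^{-1}(\zeta-\alpha\xi)$. The same results apply, with the assumptions imposed on this pair.

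\section{Minimax (robust) forecasting from a finite record}

\begin{defn}
For a class $\D$ of pairs $(f,g)$, let $\mathcal H_\infty$ be the intersection over $\D$ of the closures of $\bigcup_n\mathcal H_n$ in $L^2(W)$. The \emph{minimax risk} is
\[
\Delta_n(\D)=\inf_{h\in\mathcal H_n}\sup_{(f,g)\in\D}\Delta(h;f,g),\qquad1\le n\le\infty .
\]
A minimizer is called a \emph{minimax spectral characteristic}.
\end{defn}

For $n=\infty$ this is the problem posed in \cite{LM}. The uniformity in Theorem \ref{main} has a direct consequence.

\begin{cor}
If $\D\subset\M$ is nonempty and convex and \eqref{coef} holds, then $0\le\Delta_n(\D)-\Delta_\infty(\D)\le C/n$.
\end{cor}

\begin{proof}
For $h\in\mathcal H_n$ the error is convex in $h$ and linear in the covariance matrix $\Sigma$ of $(H,X(-1),\dots,X(-n))$. These matrices form a bounded convex set. By the minimax theorem, $\Delta_n(\D)$ is the maximum of the optimal error over the closure of this set. The optimal error is nonnegative and concave in $\Sigma$. Moving towards a relative interior point therefore shows that the maximum equals $\sup_\D\Delta_n(f,g)$. By Theorem \ref{main}(b), this is at most $\Delta_\infty(\D)+C/n$.
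\end{proof}

Contaminated classes are not contained in $\M$, and they need a different argument.

\subsection{Minimax spectral characteristic in classes $\D_{f\varepsilon}\times\D_g$}

Let $f_1$ be a fixed density, $0<\varepsilon<1$, and let $M$ be a positive definite matrix. We take $\D=\D_{f\varepsilon}\times\D_g$, where $\D_{f\varepsilon}$ is one of the sets
\begin{gather}
\Big\{f\ge0:\ \Tr(Mf)\ge(1-\varepsilon)\Tr(Mf_1),\ \int\Tr(Mf)=p\Big\},\label{D3}\\
\Big\{f:\ f\ge(1-\varepsilon)f_1,\ \int f=P\Big\}.\label{D4}
\end{gather}
These are the classes $\D^1_{f\varepsilon}$ (for $M=I$), $\D^3_{f\varepsilon}$ and $\D^4_{f\varepsilon}$ of \cite{LM}. We assume that $p'=p-(1-\varepsilon)\int\Tr(Mf_1)$ is positive, respectively that $P'=P-(1-\varepsilon)\int f_1$ is positive definite. Define
\[
\begin{array}{lll}
\Phi=(1-\varepsilon)\Tr(Mf_1)M^{-1},&\mathfrak B=\{S\ge0:\Tr(MS)=p'\}&\text{for \eqref{D3}},\\[2pt]
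\Phi=(1-\varepsilon)f_1,&\mathfrak B=\{P'\}&\text{for \eqref{D4}}.
\end{array}
\]
The following conditions hold for the rest of the section.

\begin{itemize}
\item[(M1)] The functional is nonzero, and $a(k)=0$ for $k>N_0$.
\item[(M2)] $\Phi=\varphi V_0$, where $V_0$ is positive definite and $C^\gamma$, and the scalar density $\varphi\in\K$ is regularly varying at each $\nu\in Z$ with parameter $0<d_\nu<1/2$.
\item[(M3)] $\D_g$ is a nonempty set of densities, bounded in $C^2$. Singular matrices and $g=0$ are allowed.
\end{itemize}
Constants may now depend on $\D$, but not on the individual $g\in\D_g$. By (M2), $\varphi\to\infty$ at $Z$ and $\Phi\ge I/C$.

The maximum of $e^*fe$ subject to $f\ge0$ and $\Tr(Mf)=t$ is $te^*M^{-1}e$. Hence in both cases the largest error of $h=B-e$ is
\begin{gather*}
R(e)=\sup_{g\in\D_g}Q_g(e)+J(e),\qquad
Q_g(e)=\int e^*\Phi e+\int(\chi e-A)^*g(\chi e-A),\\
J(e)=\sup\Big\{\int e^*Se:\ S(\lambda)\ge0,\ \int S\in\mathfrak B\Big\}.
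\end{gather*}
The set $\mathfrak B$ is bounded and contains a positive definite matrix, so $J^{1/2}$ is a norm equivalent to $\|\cdot\|_\infty$. In particular, $R$ is Lipschitz on bounded subsets of $L^\infty$.

For bounded $e$, approximation by simple functions shows that $J(e)$ is the supremum of the finite sums $\sum y_j^*S_jy_j$, where the $y_j$ lie in the essential range of $e$, $S_j\ge0$ and $\sum S_j\in\mathfrak B$. Each term is convex in $y_j$ and invariant under unimodular factors. If $\mathcal C(e)$ denotes the closed absolutely convex hull of the essential range, it follows that
\begin{equation}\label{hull}
J(e')\le J(e)\quad\text{whenever }e'(\lambda)\in\mathcal C(e)\text{ a.e.}
\end{equation}

The class $\D$ contains a pair with $W\ge I/C$, so $\mathcal H_\infty\subset zH^2$. Fej\'er means show that $zH^\infty\subset\mathcal H_\infty$. Since finite risk forces $e$ to be bounded, $\Delta_\infty(\D)$ is the infimum of $R$ on $B+zH^\infty$.

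\begin{lem}\label{exist}
The functional $R$ has a unique minimizer $e$ on $B+zH^\infty$. It satisfies $e^*\Phi e\le C$ a.e., and
\begin{equation}\label{strong}
R(e')-R(e)\ge\int(e'-e)^*\Phi(e'-e),\qquad e'\in B+zH^\infty .
\end{equation}
\end{lem}

\begin{proof}
The functional $R(e)-\int e^*\Phi e$ is convex. A minimizing sequence is therefore Cauchy in $L^2(\Phi)$, by the parallelogram law, and it is bounded in $L^\infty$. Since $R$ is lower semicontinuous under bounded a.e.\ convergence, the limit is a minimizer. The same convexity gives \eqref{strong}, and hence uniqueness.

Let $\psi\ge0$ be a trigonometric polynomial. Let $u$ be the polynomial in $z$ with $\re u=\psi$ and $u(0)$ real. Its coefficients satisfy $|u_j|\le2\int\psi$. For $t>0$ the function
\[
e_t=\exp(-tu)\,e+\big(B-[\exp(-tu)B]_{\le0}\big)
\]
belongs to $B+zH^\infty$. The second term has uniform norm at most $Ct\int\psi+O(t^2)$, and $J(\exp(-tu)e)\le J(e)$. Moreover, uniformly in $g$,
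\[
Q_g(\exp(-tu)e)=Q_g(e)-2t\int\psi\,e^*(\Phi+|\chi|^2g)e+2t\re\int\bar u\,e^*\bar\chi gA+O(t^2).
\]
The bounded functions $e^*\bar\chi$ and $A$ have spectra in $(-\infty,N_0]$ and $(-\infty,0]$. So for $j\ge0$ the $j$th Fourier coefficient of $e^*\bar\chi gA$ is at most $C\|[g]_{\ge j-N_0}\|_2\le C(1+j)^{-2}$ in modulus. The last integral is thus bounded by $C\int\psi$. Letting $t\downarrow0$ in $R(e_t)\ge R(e)$, we get $\int\psi\,e^*\Phi e\le C\int\psi$ with $C$ independent of $\psi$. Translates of the Fej\'er kernel now give the pointwise bound.
\end{proof}

Put $\mathcal C=\mathcal C(e)$, and let $L$ be its linear span. Choose $c_0>0$ such that $\mathcal C$ contains the ball of radius $2c_0$ in $L$. Choose $K$ such that $\varphi|e|^2\le Kc_0^2$ a.e. Define
\[
\varphi_1=\max(1,\varphi/K),\qquad r=\phi e,
\]
where $\phi$ is a scalar outer function with $|\phi|^2=\varphi_1$. The density $\varphi_1$ belongs to $\K$, with a larger $\kappa$, and has the same memory parameters as $\varphi$. Also $1/\phi\in H^\infty$ and $|1/\phi|\le1$. Where $\varphi\ge K$ we have $|r|\le c_0$, and elsewhere $|\phi|=1$. Consequently
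\begin{equation}\label{rinC}
r\in\mathcal C\ \text{ a.e.},\qquad |e|\le\sqrt2\,c_0\ \text{ a.e.\ on }\{\varphi\ge K/2\}.
\end{equation}
For $x\in z^{-N_0}H^2$ write
\[
\tilde Q_g(x)=Q_g(x/\phi)=\int x^*V_gx-2\re\int x^*\ell_g+\int A^*gA,
\]
where
\[
V_g=V+|\chi|^2g/\varphi_1,\qquad V=\min(\varphi,K)V_0,\qquad
\ell_g=\big[\overline{(\chi/\phi)}\,gA\big]_{\ge-N_0}.
\]
The matrices $V_g$ are uniformly bounded, and $V_g\ge V\ge I/C$.

Let $\nabla_tx=x(\cdot+t)-x$. Fix $0<a<\min(\gamma-1/2,\,2\min_\nu d_\nu)$ and put $\sigma=1/2+a$. Regular variation gives $1/\varphi_1\le C\delta^a$. By \eqref{K1}, $|\nabla_t(1/\varphi_1)|$ is at most $C\delta^{a-\gamma}|t|^\gamma$ where $\delta\ge2|t|$, and it is at most $C|t|^a$ elsewhere. Further, $V\in C^\gamma$ and $\|[\ell_g]_{>j}\|_2\le C\|[g]_{>j}\|_2\le Cj^{-2}$. Therefore
\begin{equation}\label{smooth}
\|\nabla_tV_g\|_2+\|\nabla_t\ell_g\|_2\le C|t|^\sigma .
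\end{equation}

\begin{lem}\label{reg}
The functions $r$ and $e$ are continuous. There are $L$-valued trigonometric polynomials $r_n$ of degree at most $N_n=\lfloor n^\alpha\rfloor$, for a fixed $\alpha<1$, such that $[r_n]_{\le0}=[r]_{\le0}$, $r_n\to r$ uniformly, and
\begin{gather*}
\|r_n-r\|_2=o(n^{-1/2}),\qquad\|\nabla_tr_n\|_2\le C|t|^\sigma,\\
\sup_\lambda\operatorname{dist}(r_n(\lambda),\mathcal C)=o(1/n),\qquad
\sup_g\big(\tilde Q_g(r_n)-\tilde Q_g(r)\big)\le o(1/n).
\end{gather*}
\end{lem}

\begin{proof}
Let $\mu$ be an even probability measure on $[-\pi,\pi]$ with second moment $\tau^2$, and put
\[
r_\mu=\mu*r+[r-\mu*r]_{\le0}.
\]
The second term involves only the indices $-N_0\le k\le0$, so it is $O(\tau^2)$ uniformly. By \eqref{rinC}, $(\mu*r)/\phi\in\mathcal C$ a.e. Since $r_\mu/\phi\in B+zH^\infty$, optimality of $e$ and \eqref{hull} give
\begin{equation}\label{opt}
\sup_g\tilde Q_g(\mu*r)\ge\sup_g\tilde Q_g(r)-C\tau^2 .
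\end{equation}
On the other hand, \eqref{smooth} and the boundedness of $r$ give
\begin{multline}\label{second}
\tilde Q_g(r(\cdot+t))+\tilde Q_g(r(\cdot-t))-2\tilde Q_g(r)\\
=-\int\Tr\big(\nabla_tV_g\,\nabla_t(rr^*)\big)+2\re\int(\nabla_tr)^*\nabla_t\ell_g
\le C|t|^\sigma\|\nabla_tr\|_2 .
\end{multline}
Let $\mu$ have mass $1/2$ at each of $\pm t$. The parallelogram law and \eqref{second} yield
\[
\tilde Q_g(\mu*r)\le\tilde Q_g(r)+C|t|^\sigma\|\nabla_tr\|_2-C^{-1}\|\nabla_{2t}r\|_2^2 .
\]
By \eqref{opt}, the modulus $\Omega(t)=\sup_{|u|\le t}\|\nabla_ur\|_2$ satisfies $\Omega(2t)^2\le C(t^2+t^\sigma\Omega(2t))$. Hence $\Omega(t)\le Ct^\sigma$. As $\sigma>1/2$, the Fourier series of $r$ converges absolutely. The function $1/\phi$ is continuous off $Z$, where $\log\varphi_1$ is locally H\"older, and it tends to zero at $Z$. So $e=r/\phi$ is continuous too.

Fix $1/(2\sigma)<\alpha<1$. Let $\mu_n$ be the Jackson kernel of degree at most $N_n$. It is even and nonnegative, with second moment $O(N_n^{-2})=o(1/n)$. Put $r_n=r_{\mu_n}$. Then $\|r_n-r\|_2=O(N_n^{-\sigma})$. Jensen's inequality and \eqref{second} give $\tilde Q_g(r_n)\le\tilde Q_g(r)+O(N_n^{-2\sigma})$. The other assertions follow from the definition of $r_\mu$ and \eqref{rinC}.
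\end{proof}

Since $e^*\Phi e=r^*Vr$, the limits
\begin{equation}\label{sigma}
\sigma_\nu=\lim_{\lambda\to\nu}e(\lambda)^*\Phi(\lambda)e(\lambda)=v_\nu^*V(\nu)v_\nu,\qquad v_\nu=r(z_\nu),
\end{equation}
exist and are finite.

\subsection{Minimax risk of a finite record in classes $\D_{f\varepsilon}\times\D_g$}

We use Lemma \ref{limit} for the density $\varphi_1I$ and the polynomials $r_n$. Here $e_n=r_n/\phi$, and the admissible polynomials are the elements of $B+\mathcal H_n$. Each tangent factor $\theta_\nu$ is a unimodular constant times $s^{-d_\nu}$. It suffices to prove each bound below along a further subsequence of an arbitrary subsequence.

\medskip
\emph{Lower bound.} Let $q_n$ minimize $R$ on $B+\mathcal H_n$, and put $x_n=r_n-\phi q_n$. By \eqref{strong} and Lemma \ref{reg},
\[
\big(\Delta_n(\D)-\Delta_\infty(\D)\big)^{1/2}\ge\|V^{1/2}x_n\|_2-o(n^{-1/2}).
\]
We may suppose that $\|x_n\|_2^2=O(1/n)$. Lemma \ref{limit}(a) and the continuity of $V$ give
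\[
\liminf n\|V^{1/2}x_n\|_2^2\ge\sum_\nu\frac1{2\pi}\int_{\mathbb R}|V(\nu)^{1/2}(v_\nu-\theta_\nu F_\nu)|^2d\omega\ge\sum_\nu d_\nu^2\sigma_\nu .
\]
The last step uses \eqref{d2} and the fact that $\theta_\nu$ is scalar.

\medskip
\emph{Upper bound.} Fix $0<\epsilon_0<1$. By \eqref{d2}, there are scalar $G_\nu\in\PW$ with $(2\pi)^{-1}\int_{\mathbb R}|1-\theta_\nu G_\nu|^2d\omega\le d_\nu^2+\epsilon_0$. Apply Lemma \ref{limit}(b) in the space $L$, with $F_\nu=G_\nu v_\nu$. It gives $L$-valued polynomials $q_n$ of the form \eqref{comp}. Put $x_n=r_n-\phi q_n$. Since $V_g(\lambda)\to V(\nu)$ as $\lambda\to\nu$, uniformly in $g$,
\begin{equation}\label{energy}
\limsup\ n\sup_g\int x_n^*V_gx_n\le\sum_\nu d_\nu^2\sigma_\nu+C\epsilon_0 .
\end{equation}

We first estimate the quadratic part of the risk:
\[
Q_g(q_n)=\tilde Q_g(r_n)-2\re\int x_n^*(V_gr_n-\ell_g)+\int x_n^*V_gx_n .
\]
By \eqref{comp}, $x_n=\phi(e_n-q_n)$ has spectrum in $[cn,\infty)$ for some $c>0$, and $\|x_n\|_2=O(n^{-1/2})$. By \eqref{smooth} and Lemma \ref{reg}, the $L^2$ modulus of continuity of $V_gr_n-\ell_g$ is $O(t^\sigma)$. Hence $\|[V_gr_n-\ell_g]_{\ge cn}\|_2=O(n^{-\sigma})$, and the middle term is $O(n^{-1/2-\sigma})=o(1/n)$. Thus, uniformly in $g$,
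\begin{equation}\label{quad}
Q_g(q_n)\le Q_g(e)+\int x_n^*V_gx_n+o(1/n).
\end{equation}

It remains to estimate the contamination term $J(q_n)$. The functions $e_n$ converge uniformly to the continuous function $e$, and so do $S_ne_n$. Also $t_{n,\nu}\to0$ uniformly, because $C_{n,\nu}=\varphi_1(\nu+1/n)^{1/2}\to\infty$. By \eqref{rinC}, for large $n$ we have $|q_n|\le2c_0$, and hence $q_n\in\mathcal C$, on $\{\varphi\ge K/2\}$.

On a fixed neighbourhood of the compact set $\{\varphi\le K/2\}$ we have $|\phi|=1$, so $\phi$ is analytic there. By Bernstein's inequality, the $l$th derivative of $e_n$ is $O(N_n^l)$ near this set. The operator $S_n$ is convolution at scale $1/n$ with a Schwartz kernel of integral one whose moments of positive order vanish. Taylor's formula gives $S_ne_n-e_n=O((N_n/n)^l)$ on the set, for every $l$. There we also have $t_{n,\nu}=O(n^{-l})$. Hence $q_n-e_n=o(1/n)$ uniformly on $\{\varphi\le K/2\}$.

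By Lemma \ref{reg}, $q_n$ is therefore within $o(1/n)$ of $\mathcal C$, uniformly on the whole circle. Projecting pointwise onto $\mathcal C$ and using \eqref{hull}, we get $J(q_n)\le J(e)+o(1/n)$. Combine this with \eqref{energy} and \eqref{quad}, and let $\epsilon_0\to0$. We have proved the second main result.

\begin{thm}\label{robust}
Let $\D=\D_{f\varepsilon}\times\D_g$, where $\D_{f\varepsilon}$ is the class \eqref{D3} with $p'>0$ or the class \eqref{D4} with $P'$ positive definite. Assume \textup{(M1)--(M3)}. Then the minimax spectral characteristic $h^0=B-e$ for the infinite past exists, is unique and is continuous. The limits $\sigma_\nu$ in \eqref{sigma} exist, and
\[
\Delta_n(\D)=\Delta_\infty(\D)+\frac1n\sum_{\nu\in Z}d_\nu^2\sigma_\nu+o(1/n).
\]
\end{thm}

\begin{exa}
Take the class \eqref{D3} with $T=1$ and $M=1$, and let $\D_g=\{0\}$ and $A\xi=\xi(0)$. The infinite-past solution is Hosoya's \cite{Ho}. Choose $c$ with $\int(c-\Phi)_+=p'$, and let $\Theta$ be the outer factor of the admissible density $\max(\Phi,c)$. For $e=\Theta(0)/\Theta$ we have $R(e)=|\Theta(0)|^2$, which is the optimal error for this density. Thus $e$ is the minimizer, and $\sigma_\nu=|\Theta(0)|^2$. Under (M2),
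\[
\Delta_n(\D)=\exp\Big(\int\log\max(\Phi,c)\Big)\Big(1+\frac1n\sum_{\nu\in Z}d_\nu^2+o(1/n)\Big).
\]
To first order, the relative cost of a finite record does not depend on the level of contamination.
\end{exa}

\section{Conclusions}

We have extended the forecasting theorem of \cite{LM} from the infinite past to finite records. On the class $\M$ and under \eqref{coef}, the loss is uniformly $O(1/n)$, and its leading term is a sum of the local extremal values \eqref{model}. Minimality is not needed, but the regularity conditions \eqref{Mclass} are additional to those of \cite{LM}. For regularly varying densities the coefficient of $1/n$ is $\sum d_\nu^2\sigma_\nu$.

Under (M1)--(M3) the same formula holds for the minimax risk over the contaminated classes \eqref{D3} and \eqref{D4}, with $\sigma_\nu$ computed from the minimax characteristic. The proof requires no information about least favourable densities. It does not cover the diagonal class $\D^2_{f\varepsilon}$ of \cite{LM}, or the strip and $L^1$ classes of noise densities considered there.

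\end{document}
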